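# Uniform boundedness of sequential social learning: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the herding model with two states, two actions and unbounded private beliefs, individuals eventually act correctly. Kavaler (2019) states that, with high probability, they do so by a time that is uniform over a class of information structures with two parameters $\psi,\nu\in(0,1)$. As printed, this statement is false for every $\psi$ and $\nu$, because the defining condition controls only one tail of the private beliefs. We prove it for all $\psi$ and $\nu$, with an explicit bound, when the condition is imposed on both tails or when signals and payoffs are symmetric. The proof compares each individual with one who copies her predecessor unless her signal is very strong, and it uses no martingale theory. We also show that the statement holds on a subfamily of the original class exactly when the time of the first correct action is tight over that subfamily.

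The supermartingale theorem on which the original argument rests is shown to hold if and only if $\nu\le 1/3$.

*Keywords:* social learning; herding; asymptotic learning.

## 1 Introduction

People who decide one after another can learn from what their predecessors did. In the model of Bikhchandani et al. (1992), each individual sees a private signal and all earlier actions, and tries to match an unknown binary state. Smith and Sørensen (2000) showed that if signals can be arbitrarily strong, then almost surely all individuals from some time on act correctly. Their theorem does not say when.

Kavaler (2019) asks for a class of information structures that share one deadline. He calls a structure $(\psi,\nu)$-informative if, after $k$ correct actions from the start, the distributions of the next action in the two states differ by more than $\psi/(k+1)^\nu$. His main result, Theorem 2, asserts that with high probability the public likelihood ratio is small from a time that is uniform over this class. The argument introduces weakly active supermartingales and counts their jumps and upcrossings.

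We look for a simpler argument. The printed statement itself cannot be proved, because it is false. Its hypothesis guarantees strong signals against the true state, whereas a wrong herd is broken by strong signals in favor of the true state. Once both kinds are guaranteed, the conclusion has a short direct proof.

The idea is that a Bayesian individual does at least as well as one who follows a very strong signal and otherwise copies her predecessor. If strong signals have probability at least $\delta$, this rule removes a fraction $\delta$ of the predecessor's errors and adds very few of its own. Iterating this one inequality gives the theorem.

### 1.1 Results

Let $l_k$ be the public likelihood ratio of state $L$ against state $H$. Suppose the informativeness condition holds along both constant sequences of actions, or that it holds as printed and the model is symmetric. Theorem 2 gives, for all $\psi,\nu,\underline L\in(0,1)$,
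$$P^H\big(l_k\ge \underline L\text{ for some }k\ge n\big)\le \frac{23}{\underline L}\,e^{-\psi n^{1-\nu}}.$$
Its complete proof is Section A.2. Under the same hypotheses the expected time to learn is uniformly bounded (Theorem 6).

Theorem 3 refutes the printed statement. Theorem 4 determines every subfamily of the original class on which it is true, so it is the most general form of the statement that can be proved. Theorem 5 settles the claim about supermartingales.

### 1.2 Related literature

Comparing a Bayesian individual with an imitator is the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011). Lobel et al. (2009) study rates of convergence when only some predecessors are observed. The rule of keeping the last decision unless an extreme observation arrives goes back to Cover (1969). Lemma 2 is an instance of these ideas, and we claim no novelty for the principle. What we add is that informativeness supplies exactly the tail bounds that the principle needs.

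Hann-Caruthers et al. (2018) prove that the expected time to learn is finite when the private log-likelihood ratio has polynomial tails on both sides. They bound the number of switches and the lengths of runs, and obtain a stretched-exponential estimate for the latter. Our examples adapt their construction of signals from telescoping weights. Rosenberg and Vieille (2019) characterize efficient learning and show that efficiency is the same whether individuals observe all earlier actions or only the last one. This is close in spirit to our comparison.

Active supermartingales are due to Fudenberg and Levine (1992). Our treatment of them uses the square-root device of Kakutani (1948).

## 2 Model

The state is $H$ or $L$, with equal prior probabilities, and $P^H,P^L$ denote the conditional laws. Individuals $k=1,2,\dots$ choose actions $a_k\in\{1,2\}$ in turn, each after observing all earlier actions. Action 2 is correct in state $H$ and action 1 in state $L$. We normalize payoffs so that a mistake costs $c>0$ in state $H$ and $1$ in state $L$. The number $c$ is fixed throughout, and
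$$\kappa=\min\{1,c\}.$$
The usual payoff for matching the state has $c=\kappa=1$.

*Private belief:* Each individual has a private belief $p\in(0,1)$ that the state is $H$. Given the state $s$, these beliefs are independent with distribution function $F^s$. We work with $x=(1-p)/p$, whose law in state $s$ is $\mu^s$. Bayes' rule requires
$$d\mu^L=x\,d\mu^H. \tag{1}$$
Conversely, any two probability laws on $(0,\infty)$ satisfying (1) define a pair $(F^L,F^H)$. All pairs are assumed *unbounded*: $x$ takes arbitrarily small and arbitrarily large values with positive probability. A pair is *symmetric* if $1/x$ has in state $H$ the law that $x$ has in state $L$.

*Risk:* The risk of individual $k$ is
$$R_k=c\,P^H(a_k=1)+P^L(a_k=2).$$
This is twice her expected loss. Since she is Bayesian, no rule based on her information has smaller risk, even if it randomizes.

### 2.1 Asymptotic learning

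The public likelihood ratio after the history $h=(a_1,\dots,a_k)$ is $l_k=P^L(h)/P^H(h)$, with $l_0=1$. An individual facing the ratio $l$ chooses action 1 exactly when $x\ge c/l$. Let $\rho(m|l,s)$ be the probability that she chooses $m$ in state $s$, and put
$$d(l)=\rho(1|l,L)-\rho(1|l,H)=\rho(2|l,H)-\rho(2|l,L).$$
This is the quantity $\Delta(\bar p_1(l))$ of Kavaler (2019). By (1),
$$d(l)=\int_{x\ge c/l}(x-1)\,d\mu^H=\int_{x<c/l}(1-x)\,d\mu^H. \tag{2}$$
One of the two integrands is nonnegative on its domain, so $d(l)\ge0$.

Action $m$ changes $l$ to $l'=l\,\rho(m|l,L)/\rho(m|l,H)$. After action 2 we have $l'/l=1-d(l)/\rho(2|l,H)$, and after action 1 we have $l/l'=1-d(l)/\rho(1|l,L)$. Also, by (1), $l'$ is an average of $lx$ over the signals leading to the chosen action. Therefore
$$\begin{aligned}&\text{after action 2:}&& l'\le(1-d(l))\,l &&\text{and}\quad l'\le c,\\ &\text{after action 1:}&& 1/l'\le(1-d(l))/l&&\text{and}\quad l'\ge c.\end{aligned}\tag{3}$$

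## 3 Uniform estimation

Let $\tilde l_k$ be the public ratio after $k$ actions all equal to 2, and $\hat l_k$ the ratio after $k$ actions all equal to 1. By (3), the first sequence is nonincreasing and the second is nondecreasing. Both start at 1.

**Definition 1.** Let $\psi,\nu\in(0,1)$. A pair is *$(\psi,\nu)$-informative* if
$$d(\tilde l_k)>\frac{\psi}{(k+1)^\nu}\qquad\text{for all }k\ge0.$$
It is *two-sided $(\psi,\nu)$-informative* if the same inequalities also hold with $\hat l_k$ in place of $\tilde l_k$.

The first notion is Kavaler's. The second treats the two actions alike.

**Definition 2.** A family of pairs *learns uniformly* if for all $\epsilon,\underline L\in(0,1)$ there is a finite $K$ such that every pair in the family satisfies
$$P^H(l_k<\underline L\text{ for all }k>K)\ge1-\epsilon.$$

Theorem 2 of Kavaler (2019) asserts that the family of all $(\psi,\nu)$-informative pairs learns uniformly. Before giving the corrected version, we check that it is not vacuous. Proofs are in the Appendix.

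**Theorem 1.** *Let $c=1$. For all $\psi,\nu\in(0,1)$ there is a symmetric, two-sided $(\psi,\nu)$-informative pair.*

The next theorem is the main result.

**Theorem 2.** *Let $\psi,\nu\in(0,1)$. Suppose that either*

*(a) the pair is two-sided $(\psi,\nu)$-informative, or*

*(b) the pair is $(\psi,\nu)$-informative and symmetric, and $c=1$.*

*Then for all $\underline L\in(0,1)$ and $n\ge1$,*
$$P^H(l_k\ge\underline L\text{ for some }k\ge n)\le\frac{23}{\underline L}\,e^{-\psi n^{1-\nu}}.$$
*In particular these pairs learn uniformly, with*
$$K=\left\lceil\Big(\frac1\psi\log\frac{23}{\epsilon\underline L}\Big)^{1/(1-\nu)}\right\rceil .$$

Thus the deadline is polylogarithmic in the required precision and does not depend on the payoffs. Actions obey a similar bound.

**Corollary 1.** *Under (a) or (b), for all $n\ge1$,*
$$P^H(a_k=1\text{ for some }k\ge n)\le23\,e^{-\psi n^{1-\nu}}.$$

Some addition to the printed hypothesis is unavoidable. Let $\tau=\inf\{k:a_k=2\}$ be the time of the first correct action in state $H$.

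**Theorem 3.** *Let $c=1$ and $\psi,\nu\in(0,1)$. There is $\alpha=\alpha(\psi,\nu)>0$ such that, for every $\eta\in(0,1/3)$, some $(\psi,\nu)$-informative pair satisfies*
$$P^H(\tau>n)\ge\alpha(1-\eta)^{n-1}\qquad\text{for all }n\ge1.$$
*Consequently, the family of all $(\psi,\nu)$-informative pairs does not learn uniformly.*

In other words, a wrong herd starts with a fixed probability and can last as long as we please. The faulty step in Kavaler (2019) is the inequality $d(l_k)\ge d(\tilde l_k)$ in the proof of his Theorem 6. It is deduced from the monotonicity of $\Delta$, which increases only up to $p=1/2$, and it can fail when $l_k>1$.

A long initial wrong herd turns out to be the only obstruction.

**Theorem 4.** *Let $\psi,\nu\in(0,1)$. A family $\mathcal F$ of $(\psi,\nu)$-informative pairs learns uniformly if and only if*
$$\lim_{n\to\infty}\ \sup_{\mathcal F}P^H(\tau>n)=0. \tag{4}$$

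## 4 Supermartingale characterization

The results above do not use supermartingales. Since Kavaler (2019) presents his supermartingale theorem as a principal result, we treat it as well.

**Definition 3.** Let $\psi\in(0,1)$, $\nu\in[0,1)$ and $\delta_k=\psi/(k+1)^\nu$. A nonnegative supermartingale $(L_k)_{k\ge0}$ with filtration $(\mathcal G_k)$ is *weakly active* with activity $\psi$ and rate $\nu$ if, for all $k\ge0$, almost surely on $\{L_k>0\}$,
$$P\big(|L_{k+1}/L_k-1|>\delta_k\ \big|\ \mathcal G_k\big)>\delta_k .$$

Theorem 5 of Kavaler (2019) asserts, for every $\nu\in(0,1)$, that such processes with a given starting value fall and stay below any positive level, with high probability, by a uniform time. This is true exactly when $\nu\le1/3$.

**Theorem 5.** *Let $\psi\in(0,1)$, $\nu\in[0,1)$ and $l_0>0$.*

*(a) Every weakly active supermartingale with activity $\psi$, rate $\nu$ and $L_0=l_0$ satisfies, for all $\underline L>0$ and $n\ge1$,*
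$$P\Big(\sup_{k\ge n}L_k\ge\underline L\Big)\le\sqrt{l_0/\underline L}\;\exp\Big(-\frac{\psi^3}{12}\sum_{k=1}^nk^{-3\nu}\Big).$$
*The right side tends to zero if $\nu\le1/3$.*

*(b) If $\nu>1/3$, there is such a process with $\inf_nP(L_n>l_0/2)>0$.*

The case $\nu=0$ of (a) is the theorem of Fudenberg and Levine (1992), with an explicit rate. Part (b) shows that weak activity alone cannot yield Theorem 2 for all $\nu$.

## 5 Efficiency

In state $H$, let $N$ be the number of wrong actions, and let $T_H=\min\{n:a_k=2\text{ for all }k\ge n\}$ be the time to learn.

**Theorem 6.** *Let $\psi,\nu\in(0,1)$. Under (a) or (b) of Theorem 2, each of $E^H[\tau]$, $E^H[N]$ and $E^H[T_H]$ is at most*
$$1+23\sum_{n\ge1}e^{-\psi n^{1-\nu}}<\infty.$$

*Proof.* We have $\tau\le T_H$ and $N\le T_H$. For $n\ge1$, the event $\{T_H>n\}$ is the one bounded in Corollary 1. Now sum $P^H(T_H>n)$ over $n\ge0$. ∎

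No smoothness is needed, and neither parameter is restricted further. The printed hypothesis alone gives no such bound, since the pairs of Theorem 3 have $E^H[T_H]\ge E^H[\tau]\ge\alpha/\eta$.

## 6 Concluding remarks

Kavaler's condition says that strong signals for one state are frequent. When the same holds for the other state, imitation with occasional correction already learns at a uniform rate, and Bayesian individuals do at least as well. Without control of the second tail, uniformity can fail, and it holds exactly when the first correct action arrives uniformly soon.

## References

D. Acemoglu, M. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies* 78:1201–1236, 2011.

A. Banerjee and D. Fudenberg. Word-of-mouth learning. *Games and Economic Behavior* 46:1–22, 2004.

S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100:992–1026, 1992.

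T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40:828–835, 1969.

D. Fudenberg and D. Levine. Maintaining a reputation when strategies are imperfectly observed. *Review of Economic Studies* 59:561–579, 1992.

W. Hann-Caruthers, V. Martynov and O. Tamuz. The speed of sequential asymptotic learning. *Journal of Economic Theory* 173:383–409, 2018.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics* 49:214–224, 1948.

I. Kavaler. On uniform boundedness of sequential social learning. arXiv:1911.04752, 2019.

I. Lobel, D. Acemoglu, M. Dahleh and A. Ozdaglar. Rate of convergence of learning in social networks. *Proceedings of the American Control Conference*, 2009.

D. Rosenberg and N. Vieille. On the efficiency of social learning. *Econometrica* 87:2141–2168, 2019.

L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica* 68:371–398, 2000.

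# APPENDIX

## A Proofs for Section 3

Both constructions use the weights $\pi_j=j^{-\nu}-(j+1)^{-\nu}$ for $j\ge1$. They satisfy $\sum_{j>k}\pi_j=(k+1)^{-\nu}$ for all $k\ge0$.

### A.1 Existence

**Proof of Theorem 1.** Choose $z_1>1$ with $(z_1-1)/(z_1+1)>\psi$. Put $\gamma=\pi_1/(1+z_1)$ and $z_j=z_1\gamma^{1-j}$, and define
$$\mu^L\{z_j\}=\mu^H\{1/z_j\}=\frac{\pi_jz_j}{1+z_j},\qquad \mu^H\{z_j\}=\mu^L\{1/z_j\}=\frac{\pi_j}{1+z_j}.$$
These laws satisfy (1), and the pair is symmetric and unbounded.

For $l\le1$ we have $\rho(2|l,L)\ge\mu^L\{1/z_1\}=\gamma$. For $l\ge1$ we have $\rho(1|l,H)\ge\mu^H\{z_1\}=\gamma$. Hence
$$\gamma^k\le\tilde l_k\le1\le\hat l_k\le\gamma^{-k}.$$
Since $z_j>\gamma^{-k}$ for $j>k$, the two formulas in (2) show that $d(\tilde l_k)$ and $d(\hat l_k)$ are each at least
$$\sum_{j>k}\pi_j\frac{z_j-1}{z_j+1}>\frac\psi{(k+1)^\nu}.\qquad∎$$

### A.2 The uniform bound

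The first lemma says that strong signals are frequent.

**Lemma 1.** *Let $n\ge2$, $\delta=\psi/(n+1)^\nu$ and $\sigma=\kappa(1-\delta)^{n-1}$. A $(\psi,\nu)$-informative pair satisfies $\tilde l_n\le\sigma$ and $\mu^L(x\ge c/\sigma)\ge\delta$. Under (a) or (b) of Theorem 2, it also satisfies $\mu^H(x\le\sigma)\ge\delta$.*

*Proof.* By (3), $\tilde l_1\le\kappa$ and $\tilde l_{k+1}\le(1-\delta)\tilde l_k$ for $k<n$. Thus $\tilde l_n\le\sigma$, and
$$\mu^L(x\ge c/\sigma)\ge\rho(1|\tilde l_n,L)\ge d(\tilde l_n)>\delta.$$
Under (a), the second line of (3) likewise gives $c/\hat l_n\le\sigma$, so
$$\mu^H(x\le\sigma)\ge\rho(2|\hat l_n,H)\ge d(\hat l_n)>\delta.$$
Under (b), $\mu^H(x\le\sigma)=\mu^L(x\ge1/\sigma)\ge\delta$. ∎

The second lemma turns frequent strong signals into a bound on the risk.

**Lemma 2.** *Let $0<\sigma<\kappa$ and $\delta>0$. If $\mu^L(x\ge c/\sigma)\ge\delta$ and $\mu^H(x\le\sigma)\ge\delta$, then for all $n\ge1$,*
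$$R_n\le\kappa(1-\delta)^{n-1}+2\sigma.$$

*Proof.* Using the signal of individual $k+1$ and an independent coin, choose events $A\subset\{x\ge c/\sigma\}$ and $B\subset\{x\le\sigma\}$ with $P^L(A)=P^H(B)=\delta$. They are disjoint because $\sigma^2<c$, and they are independent of $a_k$ given the state. By (1),
$$cP^H(A)\le\sigma\delta,\qquad P^L(B)\le\sigma\delta.$$
Individual $k+1$ could choose 1 on $A$, choose 2 on $B$, and copy $a_k$ otherwise. In either state she would copy with probability at most $1-\delta$. Her actual risk is no larger than the risk of this rule, so
$$R_{k+1}\le cP^H(A)+P^L(B)+(1-\delta)R_k\le2\sigma\delta+(1-\delta)R_k .$$
That is, $R_{k+1}-2\sigma\le(1-\delta)(R_k-2\sigma)$. Finally, $R_1\le\kappa$, by comparison with the two constant actions. ∎

The third lemma shows that the risk at one time controls the whole future.

**Lemma 3.** *For all $\lambda>0$ and $n\ge1$,*
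$$P^H(l_k\ge\lambda\text{ for some }k\ge n)\le R_n/\min\{c,\lambda\}.$$

*Proof.* Consider the part of this event on which $a_n=2$. Cutting at the first $k\ge n$ with $l_k\ge\lambda$ splits it into disjoint finite histories $h$, each with $P^H(h)\le P^L(h)/\lambda$. The whole event therefore has probability at most $P^H(a_n=1)+P^L(a_n=2)/\lambda$. ∎

**Proof of Theorem 2 and Corollary 1.** The bounds are trivial for $n=1$. For $n\ge2$ and $\delta=\psi/(n+1)^\nu$, Lemmas 1 and 2 give
$$R_n\le3\kappa(1-\delta)^{n-1}\le3\kappa\,e^{2\delta}e^{-\psi(n+1)^{1-\nu}}\le23\,\kappa\,e^{-\psi n^{1-\nu}}.$$
For the theorem, apply Lemma 3 with $\lambda=\underline L$ and note that $\min\{c,\underline L\}\ge\kappa\underline L$. For the corollary, take $\lambda=c$, since $a_k=1$ implies $l_k\ge c$ by (3). ∎

### A.3 The counterexample

**Proof of Theorem 3.** Let $\beta=(1-\psi)/3$, so that $(1-\beta)^2>\psi$. Put
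$$\alpha=(1-\beta)\sum_{j\ge1}\pi_j\beta^j<\beta(1-\beta),\qquad \eta'=\eta\sum_{j\ge1}2^{-j}\beta^j<\beta\eta .$$
Define the laws by the following atoms, where $j\ge1$.

| value of $x$ | mass under $\mu^H$ | mass under $\mu^L$ |
|---|---|---|
| $\beta^{-j}$ | $(1-\beta)\pi_j\beta^j$ | $(1-\beta)\pi_j$ |
| $x_*=\dfrac{\beta-\eta'}{1-\alpha-\eta}$ | $1-\alpha-\eta$ | $\beta-\eta'$ |
| $\beta^j$ | $\eta2^{-j}$ | $\eta2^{-j}\beta^j$ |

Both laws have total mass one, (1) holds, and the pair is unbounded. We have $x_*>\beta$ because $\eta'<\beta\eta$, and $x_*<1$ because $\alpha,\beta,\eta<1/3$.

The pair is informative. For $l\le1$ we have $\rho(2|l,L)\ge\mu^L(x<1)=\beta$, so $\beta^k\le\tilde l_k\le1$. Keeping only the atoms $\beta^{-j}$ with $j>k$ in the first formula of (2), we get
$$d(\tilde l_k)\ge\sum_{j>k}(1-\beta)\pi_j(1-\beta^j)\ge\frac{(1-\beta)^2}{(k+1)^\nu}>\frac{\psi}{(k+1)^\nu}.$$

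In state $H$ the first action is wrong with probability $\alpha$, and then $l_1=(1-\beta)/\alpha>1/\beta$. The ratio does not decrease while the wrong actions continue. During that time action 2 requires $x<\beta$, which has probability at most $\eta$. This proves the stated bound.

On $\{\tau>n\}$ we have $l_n\ge1$. Given $K$, choose $\eta$ with $(1-\eta)^K>1/2$. Then $P^H(l_{K+1}\ge1)>\alpha/2$, so no $K$ works for $\epsilon=\alpha/2$. ∎

### A.4 The exact criterion

**Proof of Theorem 4.** Necessity holds because $l_n\ge1$ on $\{\tau>n\}$.

For sufficiency, fix $\epsilon,\underline L\in(0,1)$ and put $\sigma=\epsilon\kappa\underline L/3$. By Lemma 3, it is enough to find one $n$ such that $R_n\le3\sigma$ throughout $\mathcal F$. Lemma 1, applied with a large index $m$, gives $m$ and $\delta_0>0$ such that every pair in $\mathcal F$ satisfies
$$\tilde l_m\le\sigma,\qquad \mu^L(x\ge c/\sigma)\ge\delta_0 .$$
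Let $\alpha=\rho(1|1,H)$, which depends on the pair, and let $\alpha_0=\sigma/(cm)$.

*Case 1: $\alpha\le\alpha_0$.* Let $E$ be the event that the first $m$ actions all equal 2. Since $\tilde l_k\le1$, we have $\rho(1|\tilde l_k,H)\le\alpha$, and so $P^H(E^c)\le m\alpha$. Also $P^L(E)=\tilde l_mP^H(E)\le\sigma$. The rule of choosing 2 exactly on $E$ shows that $R_n\le2\sigma$ for all $n>m$.

*Case 2: $\alpha>\alpha_0$.* We bound $\theta=\mu^H(x\le\sigma)$ from below. By (3), every history $(1,\dots,1,2)$ has likelihood ratio at most $c$. Hence $P^L(1<\tau<\infty)\le cP^H(\tau>1)$, and
$$\begin{aligned}P^L(\tau=\infty)&\ge P^L(\tau>1)-cP^H(\tau>1)=\int_{x\ge c}\Big(1-\frac cx\Big)d\mu^L\\&\ge(1-\tilde l_1)\,\mu^L(x\ge c/\tilde l_1)\ge d(1)\,d(\tilde l_1)\ge\frac{\psi^2}2 .\end{aligned}$$

Given $n\ge1$, let $j$ be the largest index in $\{0,\dots,n-1\}$ with $\hat l_j\le c/\sigma$. It exists because $\hat l_0=1<c/\sigma$. We have $\rho(1|\hat l_j,H)\ge\alpha$, and $\rho(1|\hat l_k,H)\ge1-\theta$ for $j<k<n$. Therefore
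$$P^H(\tau>n)\ge\frac{P^L(\tau>j)}{\hat l_j}\,\alpha\,(1-\theta)^n\ge\frac{\psi^2\sigma\alpha_0}{2c}(1-\theta)^n .$$
By (4), there is an $n_0$ with $P^H(\tau>n_0)\le\psi^2\sigma\alpha_0/(4c)$ throughout $\mathcal F$. Then $1-n_0\theta\le(1-\theta)^{n_0}\le1/2$, so $\theta\ge1/(2n_0)$.

Lemma 2, with $\delta=\min\{\delta_0,1/(2n_0)\}$, now gives $R_n\le3\sigma$ for all $n$ beyond a bound that does not depend on the pair. Together with Case 1, this completes the proof. ∎

## B Weakly active supermartingales

We use Ville's maximal inequality: a nonnegative supermartingale $M$ satisfies $P(\sup_{k\ge n}M_k\ge\lambda)\le E[M_n]/\lambda$ for all $\lambda>0$.

**Proof of Theorem 5.** (a) On $\{L_k>0\}$ put $X=L_{k+1}/L_k$, and write
$$\sqrt X=\frac{1+X}2-\frac{(\sqrt X-1)^2}2 .$$
If $|X-1|>\delta_k$, then $|\sqrt X-1|\ge\delta_k/(1+\sqrt2)\ge\delta_k/\sqrt6$. Since $E[X|\mathcal G_k]\le1$, weak activity gives
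$$E\big[\sqrt{L_{k+1}}\,\big|\,\mathcal G_k\big]\le(1-\delta_k^3/12)\sqrt{L_k}.$$
This also holds on $\{L_k=0\}$, where $L_{k+1}=0$ almost surely. Thus $\sqrt{L_k}$ is a supermartingale, and
$$E\sqrt{L_n}\le\sqrt{l_0}\,\exp\Big(-\frac1{12}\sum_{k<n}\delta_k^3\Big).$$
Ville's inequality with $\lambda=\sqrt{\underline L}$ gives the claim.

(b) Choose $\psi'\in(\psi,1)$ and put $s_k=\psi'/(k+1)^\nu$. Let $X_0,X_1,\dots$ be independent, with
$$X_k=\begin{cases}1-s_k&\text{with probability }s_k,\\ 1+s_k^2/(1-s_k)&\text{with probability }1-s_k.\end{cases}$$
Then $EX_k=1$ and $EX_k^2=1+s_k^3/(1-s_k)$. The process $L_n=l_0\prod_{k<n}X_k$ is a positive martingale, and it is weakly active because $s_k>\delta_k$.

Since $3\nu>1$, the product $C=\prod_kEX_k^2$ is finite. By the Cauchy–Schwarz inequality,
$$\frac{l_0}2\le E\big[L_n\mathbf 1_{\{L_n>l_0/2\}}\big]\le l_0\sqrt{C\,P(L_n>l_0/2)}.$$
Hence $P(L_n>l_0/2)\ge1/(4C)$ for every $n$. ∎
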